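# Admissible kernels for general norms: a characterization of energy distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reproducing kernel is admissible for a location-scale family if the distance between the embeddings of two translates increases with the norm of the shift and decreases with the scale. This criterion was introduced for the Euclidean norm, with the suggestion that it extends to other norms. We study it for any norm $N$ on $\mathbb R^d$, $d\ge2$, any continuous kernel of polynomial growth, and any distribution other than a point mass. A moment condition is imposed only when the kernel is unbounded. We prove that if $N$ is not Euclidean, an admissible kernel must induce the energy distance with cost $N(x-y)^p$ for some $0<p<2$. In particular, no bounded kernel is admissible. The exceptional case occurs: for each $p$ and each smooth norm close enough to the Euclidean one, the energy kernel is admissible for a suitable distribution. For the Euclidean norm, we determine the kernels that are admissible for all isotropic distributions, unimodal or not. Bounded ones exist exactly when $d\ge3$.

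**Keywords** Admissible kernels · RKHS embedding · Energy distance · Norm-dependent positive definite functions · Characterization of ellipsoids

## 1 Introduction

Embedding probability distributions into a reproducing kernel Hilbert space (RKHS) gives a distance that is widely used in testing and estimation (Sriperumbudur et al. 2010; Gretton et al. 2012). For a positive semi-definite kernel $K$ on $\mathbb R^d$, put
$$\Psi_K(x,y)=K(x,x)+K(y,y)-2K(x,y).$$
The distance $\gamma_K$ between the embeddings of $\mathbb P_1$ and $\mathbb P_2$ satisfies
$$\gamma_K^2(\mathbb P_1,\mathbb P_2)=\mathbb E\Psi_K(X_1,X_2)-\tfrac12\mathbb E\Psi_K(X_1,X_1')-\tfrac12\mathbb E\Psi_K(X_2,X_2'),\tag{1}$$
where $X_j,X_j'\sim\mathbb P_j$ are independent. If $\Psi_K(x,y)=cN(x-y)^p$ for a norm $N$ and constants $c>0$, $0<p<2$, we call $K$ an *energy kernel* for $N$. Then (1) is a generalized energy distance (Székely and Rizzo 2013; Sejdinovic et al. 2013).

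Chen et al. (2021) proposed choosing $K$ by asking that $\gamma_K$ order the members of a location-scale family correctly. We state their criterion for a general norm. Let $X$ have law $\mathbb Q$, and let $\mathbb P_{\mu,\sigma}$ be the law of $\mu+\sigma X$.

**Definition 1.1** The kernel $K$ is *admissible* for $\mathbb Q$ with respect to a norm $N$ if the following hold.

**(A1)** For each $\sigma>0$, we have $\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})<\gamma_K(\mathbb P_{\mu_1',\sigma},\mathbb P_{\mu_2',\sigma})$ whenever $N(\mu_1-\mu_2)<N(\mu_1'-\mu_2')$.

**(A2)** For $\mu_1\ne\mu_2$, the distance $\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})$ is strictly decreasing in $\sigma$.

Throughout, $d\ge2$, the kernel is continuous, $\mathbb Q$ is not a point mass, and $|\cdot|$ is the standard norm. A norm is *Euclidean* if it comes from an inner product. We also assume

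**(M)** $K(x,x)\le C(1+|x|)^a$, where either $a=0$, or $a>0$ and $\mathbb E|X|^b<\infty$ for some $b>a$.

Translation invariance is not assumed. For bounded kernels, (M) places no restriction on $\mathbb Q$.

Chen et al. (2021) treated bounded translation-invariant kernels, the Euclidean norm and distributions with one mode. They left distributions with several modes as a question, and concluded that their study can be extended to other norms. Under the assumptions above, we prove the following.

1. If $N$ is not Euclidean, (A1) alone forces $K$ to be an energy kernel for $N$ (Theorem 3.5). The suggested extension is therefore impossible for bounded kernels. It is impossible for every kernel if $N$ is polyhedral, or if $N$ is an $\ell_q$-norm with $q\neq2$ and $d\ge3$ (Corollary 3.6).
2. For each $0<p<2$ and each smooth norm sufficiently close to the Euclidean one, the energy kernel of order $p$ is admissible for some distribution (Theorem 4.1).
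3. For the standard norm, admissibility forces $X-X'$ to be spherically symmetric, where $X'$ is an independent copy of $X$. A kernel is admissible for all such distributions exactly when $\Psi_K(x,y)$ is a radial function of $x-y$ whose Laplacian is a nonconstant, radially nonincreasing function (Theorem 5.1).

The closest earlier work concerns positive definite functions of a norm. Schoenberg (1938) and Bretagnolle et al. (1966) related $\exp(-N^p)$ to isometric embeddings into $L_p$. Eaton (1981) asked which norms carry a nonconstant continuous positive definite function, and Koldobsky (2009) proved that such norms embed in $L_0$. Many non-Euclidean norms carry such functions, for example the $\ell_1$-norm, so these results do not obstruct admissibility. In convex geometry, Meyer et al. (1993) proved that a symmetric convex body $B$ is an ellipsoid if, for some $\tau>0$, the volume of $B\cap(x+\tau B)$ depends only on the $B$-norm of $x$. Our Lemma 2.2 is an elementary relative of that theorem. The known characterization of Euclidean energy distances assumes rotation invariance and scale equivariance (Székely and Rizzo 2013). In Theorem 3.5, scale equivariance is the conclusion.

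Section 2 reduces admissibility to a problem on convolutions. Sections 3, 4 and 5 prove the three results in turn. Two Fourier-analytic lemmas are proved in the Appendix.

## 2 Admissible kernels and radial convolutions

Let $B$ be the unit ball of $N$, with volume $|B|$, and let $\mathbb S$ be the standard unit sphere. A function is *$N$-radial* if it depends only on $N(x)$. Let $U=V/N(V)$, where $V$ is uniform in $B$. Write $Z=X-X'$, let $\bar{\mathbb Q}$ be its law, and let $\varphi\ge0$ be its characteristic function. We use $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$.

A continuous, real, even, negative definite function $\Psi$ with $\Psi(0)=0$ has a unique Lévy–Khinchin representation (Berg and Forst 1975),
$$\Psi(h)=A(h)+\int(1-\cos h\cdot\xi)\,d\nu(\xi).$$
Here $A$ is a nonnegative quadratic form and $\nu$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$. In particular, if $N^p$ is negative definite then $p\le2$, and $p=2$ only for Euclidean $N$. If $\Psi_K(x,y)=\Psi(x-y)$ and $h=\mu_1-\mu_2$, then (1) gives
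$$\gamma_K^2(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})=\mathbb E\Psi(h+\sigma Z)-\mathbb E\Psi(\sigma Z)=A(h)+\int(1-\cos h\cdot\xi)\varphi(\sigma\xi)\,d\nu(\xi).\tag{2}$$

**Lemma 2.1** *If (A1) holds, then $\Psi_K(x,y)=f(N(x-y))$, where $f$ is continuous and nondecreasing, $f(0)=0$, $f\not\equiv0$ and $f(r)\le C(1+r)^a$. Moreover, $h\mapsto\mathbb Ef(tN(h+Z))$ is $N$-radial for every $t>0$.*

*Proof* By (M), the distance is continuous in $(\mu_1,\mu_2)$. Hence (A1) makes it an increasing function of $N(\mu_1-\mu_2)$. As $\sigma\to0$, its square tends to $\Psi_K(\mu_1,\mu_2)$ by dominated convergence. This gives $f$, which is nonzero because (A1) is strict. The last assertion is (2) with $\sigma=t$ and $h$ replaced by $th$. □

It is classical that a norm-dependent characteristic function with finite, nonzero second moments forces the norm to be Euclidean. The next lemma produces the required second derivatives by convolution.

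**Lemma 2.2** *Let $g\in C^1(0,\infty)$ be complex-valued, with $r^{d-1}g'(r)$ not constant. Suppose that for every $\psi\in C_c^\infty(0,\infty)$ the function*
$$H(x)=\int g(N(y))\,\psi(N(x-y))\,dy$$
*is $N$-radial near the origin. Then $N$ is Euclidean.*

*Proof* Choose $\psi$ with $I=\int_0^\infty g'\psi'r^{d-1}dr\neq0$. For small $x$ we may cut off $g$ outside a neighborhood of the support of $\psi$. Then $H$ is a convolution of two even, compactly supported Lipschitz functions. It is therefore even and $C^2$, and polar coordinates give
$$\nabla^2H(0)=-d\,I\,M,\qquad M=\int_B\nabla N\,\nabla N^{T}dx.$$
The matrix $M$ is positive definite, since no directional derivative of $N$ vanishes almost everywhere. The limit of $t^{-2}(H(tx)-H(0))$ as $t\to0$ is $N$-radial. Hence $x^TMx$ is constant on $\partial B$. □

**Lemma 2.3** *If $g(N)*\bar{\mathbb Q}$ agrees almost everywhere with an $N$-radial function for every bounded Borel function $g$, then $N$ is Euclidean.*

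*Proof* Let $g(N)$ be the uniform density on $\varepsilon B$ and let $\varepsilon\to0$. We find that, conditionally on $Z\ne0$, the vector $Z$ has the law of $TU$, with $T>0$ independent of $U$.

Let $S$ be an independent variable with a smooth density compactly supported in $(0,\infty)$. Away from the origin, $SZ$ has a density $g_1(N)$ with $g_1$ smooth. Since $g_1(N)$ is integrable and nonzero, $r^{d-1}g_1'(r)$ is not constant. By scaling and averaging, the law of $SZ$ also satisfies the hypothesis. Lemma 2.2 now applies to $g_1$. □

## 3 Non-Euclidean norms

The property in Lemma 2.1 is linear in $f$ and invariant under dilations. We therefore look for powers of $N$ that share it. Set $b=0$ when $a=0$.

**Definition 3.1** For $0<\operatorname{Re}w<b$, let $G_w(h)=\mathbb EN(h+Z)^w$. We call $w$ an *exponent* if $G_w$ is $N$-radial, and a *double exponent* if $\partial_wG_w$ is $N$-radial as well.

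**Lemma 3.2** *Suppose that (A1) holds and $N$ is not Euclidean. Then $a>0$, there is an exponent $p\in(0,2)$ for which $N^p$ is negative definite, and at least one of the following holds:*

*(i) $f(r)=cr^p$ for some $c>0$;*

*(ii) there is a real exponent $q\in(0,p)$;*

*(iii) $p$ is a double exponent;*

*(iv) $p-i\tau$ is an exponent for some real $\tau\ne0$.*

*Proof* Let $\mathcal T$ consist of the bounded, compactly supported Borel functions $\chi$ that are orthogonal to all locally bounded $N$-radial functions. By polar coordinates, a locally integrable function is almost everywhere $N$-radial exactly when it is orthogonal to $\mathcal T$.

For $\chi\in\mathcal T$, let $\eta_\chi$ be the image of $(\chi*\bar{\mathbb Q})(x)\,dx$ under $\log N$. Since $d\ge2$, we have $\int(e^{-u}+e^{bu})\,d|\eta_\chi|<\infty$. Thus
$$F_\chi(w)=\int e^{wu}\,d\eta_\chi(u)$$
is bounded and continuous on $-1\le\operatorname{Re}w\le b$ and holomorphic inside. For $0<\operatorname{Re}w<b$ it equals $\int\chi G_w$. So the exponents are the common zeros of the $F_\chi$ in this range, and the double exponents are their common multiple zeros. By Lemma 2.3, some $F_\chi$ is not identically zero.

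Put $f_0(u)=f(e^u)$. Lemma 2.1 says that
$$\int f_0(u+t)\,d\eta_\chi(u)=0\qquad(t\in\mathbb R,\ \chi\in\mathcal T).\tag{3}$$
Suppose $f$ is bounded. Then $df_0$ is a nonzero finite positive measure, so its Fourier transform has no zeros near $0$. By (3), each $F_\chi$ vanishes on an interval of the imaginary axis. It then vanishes identically, by reflection if $b=0$. This is a contradiction, so $a>0$.

We now use the transform of Carleman (1944):
$$\mathcal C(w)=\int_{-\infty}^0f_0(u)e^{-wu}du\quad(\operatorname{Re}w<0),\qquad \mathcal C(w)=-\int_0^\infty f_0(u)e^{-wu}du\quad(\operatorname{Re}w>a).$$
Multiply (3) by $e^{-wt}$, and integrate over $t<0$ or over $t>0$. In both strips $-1<\operatorname{Re}w<0$ and $a<\operatorname{Re}w<b$ we obtain
$$F_\chi(w)\,\mathcal C(w)=\int e^{ws}\int_s^0f_0(u)e^{-wu}du\,d\eta_\chi(s).\tag{4}$$
The right side is holomorphic on $-1<\operatorname{Re}w<b$ and bounded on closed substrips. Hence $\mathcal C$ extends meromorphically to the plane, and every $F_\chi$ vanishes at a pole of $\mathcal C$ to at least the order of that pole. There are no poles on the imaginary axis, since $f_0(-\infty)=0$ gives $\mathcal C(-x+it)=o(1/x)$ as $x\downarrow0$. Consequently every pole is an exponent, and every multiple pole is a double exponent.

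By Landau's theorem, the real point on the line of convergence of the Laplace transform of a nonnegative function is a singularity (Widder 1941, Chapter II). Let $p$ be the abscissa of convergence of the second integral defining $\mathcal C$. It lies in $[0,a]$, because $f_0$ is nondecreasing and nonzero. Thus $p$ is a pole, $p>0$, and no pole lies to its right. For real $w>p$, the function
$$\int_0^\infty f(e^uN(x))e^{-wu}du=N(x)^w\Big(-\mathcal C(w)+\int_{\log N(x)}^0f_0(u)e^{-wu}du\Big)$$
is negative definite in $x$. Divide by $-\mathcal C(w)$ and let $w\downarrow p$. It follows that $N^p$ is negative definite, so $p<2$.

If some pole lies to the left of the line $\operatorname{Re}w=p$, Landau's theorem for the first integral gives a real pole in $(0,p)$. This is (ii). A multiple pole at $p$ gives (iii), and another pole on that line gives (iv).

In the remaining case, $\mathcal C_0(w)=\mathcal C(w)-c/(p-w)$ is entire for some constant $c$. Choose $a<b_1<b_2<b$. The function $\mathcal C_0$ is bounded on the complement of the strip $-1/4<\operatorname{Re}w<b_1$. By (4), it is a quotient of bounded holomorphic functions on the wider strip $-1/2<\operatorname{Re}w<b_2$, whose width we denote by $W$. So $\log^+|\mathcal C_0|$ has a harmonic majorant there (Duren 1970, Theorem 2.1).

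By Harnack's inequality, this majorant is $O(e^{\pi|\operatorname{Im}w|/W})$ on the narrower strip. The Phragmén–Lindelöf theorem shows that $\mathcal C_0$ is bounded on the narrower strip too. Since $\mathcal C_0(w)\to0$ as $w\to-\infty$, Liouville's theorem gives $\mathcal C_0=0$. Uniqueness of Laplace transforms now gives $f_0(u)=ce^{pu}$, which is (i). □

The next two lemmas are proved in the Appendix. In both, $p\in(0,2)$ is an exponent and $N^p$ is negative definite.

**Lemma 3.3** *Each of the conditions (ii), (iii) and (iv) implies that $N$ is Euclidean.*

**Lemma 3.4** *We have $N(h)^p=\int_{\mathbb S}|h\cdot\theta|^pm(\theta)\,d\theta$ with $m$ bounded and nonnegative. For all real $w<0$ sufficiently close to $0$, the Fourier transform of $N^w$ is essentially bounded on $\mathbb S$.*

We can now state the main result.

**Theorem 3.5** *Let $d\ge2$, let $N$ be a non-Euclidean norm, and let $\mathbb Q$ not be a point mass. If a continuous kernel $K$ satisfies (M) and (A1), then*
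$$\Psi_K(x,y)=c\,N(x-y)^p$$
*for some $c>0$ and $0<p<2$. Moreover, the conclusions of Lemma 3.4 hold for this $p$.*

*Proof* Lemma 3.3 leaves only alternative (i) of Lemma 3.2. □

**Corollary 3.6** *Under the standing assumptions, (A1) fails in each of the following cases:*

*(a) $N$ is not Euclidean and $K$ is bounded;*

*(b) $N$ is not Euclidean and $\mathbb Q$ has a density of bounded variation, for example a Gaussian density;*

*(c) $N$ is not continuously differentiable away from the origin, for example $N$ is polyhedral;*

*(d) $d\ge3$ and $N$ is the $\ell_q$-norm, with $1\le q\le\infty$ and $q\ne2$.*

*Proof* Part (a) is immediate. In (b) we have $\varphi(\xi)=O(|\xi|^{-2})$, and the measure $\nu$ is homogeneous with radial part $r^{-1-p}dr$. Hence $\int|\xi|^2\varphi\,d\nu<\infty$. As $h\to0$, the expression (2) with $\sigma=1$ is then asymptotic to a nonzero quadratic form. This form must be $N$-radial, which is a contradiction.

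For (c), differentiate the representation in Lemma 3.4. This is allowed because $h\mapsto|h\cdot\theta|^{p-1}\operatorname{sgn}(h\cdot\theta)$ is continuous from $\mathbb R^d\setminus\{0\}$ to $L^1(\mathbb S)$.

In (d) with $q>2$, no positive power of $N$ is negative definite (Misiewicz 1989; Koldobsky 1991). For $q<2$, let $s_q$ be the density with characteristic function $e^{-|t|^q}$. It is positive, continuous and of order $|t|^{-1-q}$ at infinity. For small $w<0$, the Fourier transform of $N^w$ at $\theta\in\mathbb S$ is a positive multiple of
$$\int_0^\infty r^{d+w-1}\prod_{j=1}^d s_q(r\theta_j)\,dr;$$
see (9) below. Since $d+w-1>q$, Fatou's lemma shows that this tends to infinity as $\theta$ approaches a coordinate axis. This contradicts Lemma 3.4. □

## 4 Admissible energy kernels

The exceptional kernels in Theorem 3.5 do occur.

**Theorem 4.1** *Let $d\ge2$ and $0<p<2$. Among the norms that are smooth away from the origin, $|\cdot|$ has a neighborhood in the $C^\infty(\mathbb S)$ topology with the following property. For each $N$ in it,*
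$$K(x,y)=\tfrac12\big(N(x)^p+N(y)^p-N(x-y)^p\big)$$
*is positive semi-definite. It is admissible with respect to $N$ for some $\mathbb Q$ with full support and a finite moment of some order $b>p$.*

*Proof* Away from the origin, the Fourier transform acts continuously on smooth homogeneous functions of degree $p$ (Hörmander 1983, Section 7.1). It maps $|x|^p$ to a negative multiple of $|\xi|^{-d-p}$. So for $N$ near $|\cdot|$,
$$N(h)^p=\int(1-\cos h\cdot\xi)\,\nu(\xi)\,d\xi,$$
where $\nu$ is smooth, positive and homogeneous of degree $-d-p$. In particular, $K$ is positive semi-definite.

We first find a signed function whose convolution with $N^p$ is $N$-radial. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define $v$ by $v'(r)=pr^{p-1}\vartheta(r)$ and $v(r)=r^p$ for $r\ge2$. Then $v(N)$ is smooth. The function $\omega=v(N)-N^p$ is compactly supported, nonincreasing in $N$, and positive at $0$. Define $k$ by
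$$\hat k=1-\frac{\hat\omega}{(2\pi)^d\nu}.$$

Away from the origin, $\hat k$ is the quotient of the Fourier transforms of $v(N)$ and $N^p$. Hence it decreases rapidly at infinity, together with its derivatives. Near the origin, $\hat k-1$ is a smooth function times a homogeneous function of degree $d+p$. A dyadic decomposition gives $|k(x)|\le C(1+|x|)^{-2d-p}$, and shows that $k$ depends continuously on $N$ in this weighted supremum norm. The function $k$ is real, even and continuous, with integral one. Fourier inversion for $\omega$ and scaling give
$$\int(1-\cos h\cdot\xi)\,\hat k(s\xi)\,\nu(\xi)\,d\xi=\int_0^{N(h)}pr^{p-1}\vartheta(r/s)\,dr\qquad(s>0).\tag{5}$$

Next we average dilates of $k$ to make it positive. Put
$$J(z,\theta)=\int_0^\infty k(r\theta)\,r^{d+z-1}dr.$$
For the standard norm, $J$ is a positive multiple of $\int|x|^zk(x)\,dx$, and this integral equals one at $z=0$. For $0<z\le p$ it is a positive multiple of
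$$\int(1-\hat k(\xi))|\xi|^{-d-z}d\xi=c\int\hat\omega(\xi)|\xi|^{p-z}d\xi,\qquad c>0.$$
The last integral is a positive multiple of $\omega(0)$ if $z=p$, and of $\int(\omega(0)-\omega(x))|x|^{z-p-d}dx$ if $z<p$. Both are positive. By continuity, there is $\varepsilon\in(0,1)$ such that $J>0$ on $[-\varepsilon,p+\varepsilon]\times\mathbb S$ for all $N$ near $|\cdot|$.

Fix such an $N$. Let $\zeta:\mathbb R\to[-\varepsilon,p+\varepsilon]$ be Lipschitz, equal to $-\varepsilon$ near $-\infty$ and to $p+\varepsilon$ near $+\infty$. For $\delta>0$, define
$$\Lambda(t)=c_\delta\exp\Big(-\int_0^{\log t}\zeta(\delta s)\,ds\Big),\qquad \lambda(x)=\int_0^\infty t^{-d}k(x/t)\Lambda(t)\frac{dt}t,$$
with $c_\delta$ chosen so that $\int\Lambda(t)\,dt/t=1$. The ratio $\Lambda(t/r)/\Lambda(t)$ is at most $r^{-\varepsilon}+r^{p+\varepsilon}$. As $\delta\to0$ it equals $r^{\zeta(\delta\log t)}(1+o(1))$, uniformly in $t$ and locally uniformly in $r$. Therefore, uniformly in $t>0$ and $\theta\in\mathbb S$,
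$$\frac{t^d\lambda(t\theta)}{\Lambda(t)}=J(\zeta(\delta\log t),\theta)+o(1).$$
For a small fixed $\delta$, it follows that $\lambda$ is an even probability density comparable to $|x|^{-d}\Lambda(|x|)$. Its moments of order less than $p+\varepsilon$ are finite. The comparison function decreases in $|x|$ and changes by a bounded factor when $|x|$ is halved. Splitting the convolution according to whether $|y|\ge|x|/2$, we get $\lambda*\lambda\le C\lambda$.

Finally we take a convolution square root. Let
$$\mathbb Q=(1+\tau)^{-1/2}\sum_{j\ge0}\binom{1/2}{j}\tau^j\lambda^{*j},$$
where $\lambda^{*0}$ is the unit mass at $0$. Since $\lambda^{*j}\le C^{j-1}\lambda$ for $j\ge1$, for small $\tau>0$ this is a symmetric probability measure. It is an atom at $0$ plus a density comparable to $\lambda$, and $\varphi=(1+\tau\hat\lambda)/(1+\tau)$. By (2) and (5),
$$\gamma_K^2(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})=\frac1{1+\tau}\int_0^{N(\mu_1-\mu_2)}pr^{p-1}\Big(1+\tau\int_0^\infty\vartheta\Big(\frac r{\sigma t}\Big)\Lambda(t)\frac{dt}t\Big)dr.$$
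This is strictly increasing in $N(\mu_1-\mu_2)$. For $\mu_1\neq\mu_2$ it is strictly decreasing in $\sigma$. □

## 5 The Euclidean norm and distributions with several modes

A linear change of variables reduces every Euclidean norm to $|\cdot|$. Call $\mathbb Q$ *isotropic* if $Z$ is spherically symmetric. This includes mixtures of any number of concentric spherical shells.

**Theorem 5.1** *Let $d\ge2$ and $N=|\cdot|$, and keep the standing assumptions.*

*(a) If $K$ is admissible for $\mathbb Q$, then $\mathbb Q$ is isotropic.*

*(b) The kernel $K$ is admissible for every isotropic $\mathbb Q$ allowed by these assumptions if and only if $\Psi_K(x,y)=\Psi(x-y)$ with $\Psi$ radial, and the distributional Laplacian of $\Psi$ is a locally integrable function $g(|x|)$ with $g$ nonincreasing and nonconstant.*

*Proof* (a) By Lemma 2.1, $\Psi$ is radial, so $\nu$ is rotation invariant. By (A2) and (2), $\nu\ne0$. Uniqueness of the representation (2) shows that $\varphi(\sigma\xi)\,d\nu(\xi)$ is rotation invariant for every $\sigma$. Hence $\varphi(\sigma\,\cdot)$ is constant on a fixed sphere in the support of $\nu$, for every $\sigma$. Thus $\varphi$ is radial.

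(b) In either direction $\Psi$ is radial. Let $\Theta$ be uniform on $\mathbb S$, let $B_t=\{|x|<t\}$, and put
$$W_r(x)=\mathbb E\Psi(x+r\Theta)-\Psi(x).$$
This function is radial and positive definite, by the Lévy–Khinchin formula. Averaging (2) over $|h|=r$ gives
$$\gamma_K^2(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})=\mathbb EW_r(\sigma Z),\qquad r=|\mu_1-\mu_2|.\tag{6}$$
When $\Delta\Psi$ is a measure, Green's formula gives
$$W_r=\int_0^r\big(\Delta\Psi*1_{B_t}\big)\frac{dt}{|\mathbb S|\,t^{d-1}}.\tag{7}$$

For necessity, let $\mathbb Q$ put mass $1-\varepsilon$ at $0$ and spread mass $\varepsilon$ uniformly over $\mathbb S$. The terms of first order in $\varepsilon$ in (6), together with (A2), show that $W_r$ is radially nonincreasing. Its limit at infinity is the mass of its spectral measure at $0$, so $W_r\ge0$.

As $r\to0$, the functions $2dr^{-2}W_r$ converge to $\Delta\Psi$ as distributions. By Helly's theorem, $\Delta\Psi$ is a nonnegative nonincreasing function $g(|x|)$ plus a possible atom at $0$. The atom is excluded by (7), since $W_r(0)<\infty$ and $d\ge2$. If $g$ were constant, then $W_r$ would be constant and (A2) would fail.

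For sufficiency, note that $g\ge0$, since otherwise $\Psi$ would tend to $-\infty$. Thus $g>0$ near $0$. Because $0$ lies in the support of $Z$, formulas (6) and (7) give (A1).

The function $g$ is not constant on any interval $(0,r)$. Otherwise, for small $r'$, the positive definite function $W_{r'}$ would be constant near $0$ and hence everywhere, which would make $g$ constant. So we can write
$$g(|x|)=g(\infty)+\int1_{B_s}(x)\,d\kappa(s),$$
where the positive measure $\kappa$ charges every interval $(0,r)$.

The convolution $1_{B_s}*1_{B_t}$ is radially nonincreasing, and strictly decreasing for $|s-t|<|x|<s+t$. By (7), $W_r$ is radially nonincreasing, and strictly decreasing for $0<|x|<r$.

It remains to see that $Z$ charges every punctured ball about $0$. If it did not, the support of $\mathbb Q$ would be uniformly separated. Then $Z$ would be discrete and spherically symmetric, hence zero. Now (A2) follows from (6). □

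**Example 5.2** The kernels with $\Psi=|x|^p$, $0<p<2$, satisfy the condition in (b) in every dimension $d\ge2$.

No bounded kernel satisfies it when $d=2$, because a bounded subharmonic function in the plane is constant. For $K(x,y)=(1+|x-y|^2)^{-\beta}$ with $\beta>0$, we find
$$g(r)=4\beta\big[(d-2\beta-2)(1+r^2)^{-\beta-1}+(2\beta+2)(1+r^2)^{-\beta-2}\big].$$
This kernel satisfies the condition exactly when $\beta\le d/2-1$. So bounded kernels admissible for all isotropic distributions exist exactly when $d\ge3$.

The condition forces $\Psi'(r)\ge cr^{1-d}$ for large $r$, with $c>0$. It therefore excludes the Gaussian, Laplace and Matérn kernels in every dimension $d\ge2$.

## 6 Conclusion

In dimension at least two, a bounded continuous kernel can be admissible for a nondegenerate distribution only if the norm is Euclidean and the distribution is isotropic for it. Under the moment condition (M), the only kernels that can be admissible for other norms are the energy kernels. They are admissible for suitable distributions when the norm is smooth and close to Euclidean.

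We have not determined the exact set of non-Euclidean norms for which this happens. The distributions constructed in Theorem 4.1 have an atom and heavy tails. Corollary 3.6(b) shows that some irregularity is unavoidable.

## Appendix

We prove Lemmas 3.3 and 3.4. Here $p\in(0,2)$ is an exponent, so $p<b$, and $N^p$ is negative definite.

**Fourier transforms of powers of $N$.** The function $e^{-N^p}$ is the characteristic function of a $p$-stable vector $Y$. Its density $\rho$ is bounded and continuous, with $\rho(0)>0$. Since $Y$ has moments of all orders less than $p$, for almost every $\xi$ the function
$$u_\xi(s)=\int_0^\infty\rho(r\xi)\,r^{s-1}dr\tag{8}$$
is holomorphic on $0<\operatorname{Re}s<d+p$ and positive for real $s$.

Let $n_w$ denote the Fourier transform of $N^w$. Writing $N^w$ as an integral of the functions $e^{-t^pN^p}$ gives
$$n_w(\xi)=\frac{(2\pi)^dp}{\Gamma(-w/p)}\,u_\xi(d+w),\qquad -d<\operatorname{Re}w<0.\tag{9}$$
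Polar coordinates give the standard formula (Koldobsky 2005, Chapter 3)
$$n_{s-d}(\xi)=d|B|\,\Gamma(s)\cos(\pi s/2)\,\mathbb E|U\cdot\xi|^{-s},\qquad 0<\operatorname{Re}s<1.\tag{10}$$
Hence, for $\xi,\xi'$ outside a null set, the ratio $R=u_\xi/u_{\xi'}$ extends meromorphically to $\operatorname{Re}s<d+p$, and
$$R(s)=\frac{\mathbb E|U\cdot\xi|^{-s}}{\mathbb E|U\cdot\xi'|^{-s}}\qquad(\operatorname{Re}s<1).\tag{11}$$

**A commuting family of operators.** Put $b'=\min(b,2)$ and fix $p'\in(p,b')$, as close to $p$ as we wish. Let $\Sigma$ be the strip $p'<\operatorname{Re}z<b'$. Let $\mathcal E$ be the Fréchet space of smooth functions whose derivatives of all orders are integrable against $(1+|x|)^{p'}$.

For $\psi\in\mathcal E$, each seminorm of $\psi(\cdot+y)+\psi(\cdot-y)-2\psi$ is $O(\min(|y|^2,|y|^{p'}))$. Since $Z$ is symmetric, each seminorm of $\psi-\mathbb E\psi(\cdot+\sigma Z)$ is $O(\min(\sigma^{b'},\sigma^{p'}))$. So for $z\in\Sigma$ the integral
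$$L_z\psi=\int_0^\infty\big(\psi-\mathbb E\psi(\cdot+\sigma Z)\big)\sigma^{-z-1}d\sigma$$
converges in $\mathcal E$. The operator $L_z$ is the Fourier multiplier with symbol
$$\Phi_z(\xi)=\int_0^\infty(1-\varphi(\sigma\xi))\,\sigma^{-z-1}d\sigma.$$
In particular, these operators commute. The symbol is continuous in $\xi$ and holomorphic in $z$. For real $z$ it is positive unless $\xi\cdot Z=0$ almost surely.

Let $h_0$ be a point of $\partial B$ nearest to the origin. The norm $N$ lies between a linear function and $|\cdot|/|h_0|$, and all three agree at $h_0$. Thus $N(h_0+y)=1+\ell(y)+O(|y|^2)$ with $\ell$ linear. Consequently, for $0<\operatorname{Re}w<p'$,
$$e_w(s):=1-\mathbb EN(h_0+sZ)^w=O(\min(s^{b'},s^{p'})),$$
locally uniformly in $w$. Define $c_w(z)=\int_0^\infty e_w(s)s^{-z-1}ds$ for $z\in\Sigma$.

Now let $w$ be an exponent with $\operatorname{Re}w\le p$. Then
$$N(h)^w-\mathbb EN(h+\sigma Z)^w=N(h)^we_w(\sigma/N(h)).\tag{12}$$
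Since $-d<\operatorname{Re}(w-z)<0$, Fubini's theorem gives
$$\int N^wL_z\psi=c_w(z)\int N^{w-z}\psi\qquad(\psi\in\mathcal E).\tag{13}$$

We claim that $c_w\not\equiv0$. Otherwise $e_w=0$, and $\bar{\mathbb Q}*N^w=N^w$. By Wiener's lemma in the weighted algebra $L^1((1+|x|)^{p'}dx)$ (Reiter and Stegeman 2000), the Fourier transform of $N^w$ is supported in $\{\varphi=1\}$. By homogeneity, it is supported in $y^\perp$, where $y\neq0$ is any point in the support of $Z$. A derivative $\partial_y^jN^w$ of sufficiently high order then vanishes. So $t\mapsto N(ty)^w$ is a polynomial, which is impossible for $0<\operatorname{Re}w<2$.

Apply (13) to $L_{z'}\psi$, use commutativity, and take Fourier transforms. For almost every $\xi$ and all $z,z'\in\Sigma$ we obtain
$$c_w(z)\,n_{w-z}(\xi)\,\Phi_{z'}(\xi)=c_w(z')\,n_{w-z'}(\xi)\,\Phi_z(\xi).\tag{14}$$
Fix a real $z'$ with $c_w(z')\ne0$. For almost every $\xi$, the left side is not identically zero in $z$. Therefore
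$$\Phi_z(\xi)=\alpha_w(\xi)\,c_w(z)\,n_{w-z}(\xi),\qquad \alpha_w(\xi)\neq0,\tag{15}$$
where $\alpha_w(\xi)$ does not depend on $z$.

**Proof of Lemma 3.3.** Let $q\ne p$ be an exponent with $\operatorname{Re}q\le p$. Compare (15) for $w=p$ and $w=q$, at two points $\xi$ and $\xi'$. By (9) and analytic continuation,
$$R(s+q-p)=\kappa R(s),\tag{16}$$
where $\kappa=\kappa(\xi,\xi')\neq0$.

*Case (ii).* Put $\varepsilon=p-q>0$. Since $R(0)=1$, (11) and (16) give
$$\mathbb E|U\cdot\xi|^{j\varepsilon}=\kappa^j\,\mathbb E|U\cdot\xi'|^{j\varepsilon}\qquad(j=0,1,2,\dots).$$
Bounded variables are determined by their moments, so $|U\cdot\xi|$ and $|U\cdot\xi'|$ have the same law up to a scale factor. The essential supremum of $|U\cdot\xi|$ is the dual norm $N^*(\xi)$. Hence $\mathbb E(U\cdot\xi)^2/N^*(\xi)^2$ is constant. Thus $N^*$ is Euclidean, and so is $N$.

*Case (iii).* Now the first $w$-derivative of (12) also holds at $w=p$. The same is then true of (13) and (14). Dividing the differentiated form of (14) by (14), we see that
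$$\partial_w\log\big(c_w(z)n_{w-z}(\xi)\big)\big|_{w=p}$$
does not depend on $z$. Subtracting its values at $\xi$ and $\xi'$ shows that $R'/R$ is constant. So $R$ is an exponential function, and we conclude as in case (ii).

*Case (iv).* Here $q-p=-i\tau$. Fix $\xi'$ and put $\beta(\xi)=\mathbb E|U\cdot\xi|^{i\tau}$. This function is even, bounded by one, and homogeneous of degree $i\tau$. By (11) and (16) at $s=0$, we have $\beta(\xi)=\kappa\beta(\xi')$. So (16) gives
$$\beta(\xi)\,u_\xi(s+i\tau)=c(s)\,u_\xi(s)$$
for almost every $\xi$, with a meromorphic function $c$ independent of $\xi$. For real $t$ outside a discrete set, polar coordinates now yield
$$\int|h\cdot\xi|^{it}\beta(\xi)\rho(\xi)\,d\xi=\int_{\mathbb S}|h\cdot\theta|^{it}\beta(\theta)\,u_\theta(d+it+i\tau)\,d\theta=c(d+it)\,\mathbb E|h\cdot Y|^{it}.$$
The right side is the same for all $h\in\partial B$. Therefore the image of the complex measure $\beta\rho\,d\xi$ under $\xi\mapsto|h\cdot\xi|$ is the same for all such $h$.

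Let $T$ be the bounded operator on $L^2(\mathbb R^d)$ with symbol $\beta$. We have shown that $Te^{-N^p}$ is $N$-radial. By homogeneity, so is $Te^{-tN^p}$ for every $t>0$. The functions $e^{-tN^p}$ span a dense subspace of the $N$-radial functions in $L^2$, by uniqueness of Laplace transforms. Hence $T$ maps every $N$-radial function in $L^2$ to an $N$-radial function.

Continue (10) analytically to $s=-i\tau$, testing against functions supported away from $x=0$. This shows that, away from the origin, the convolution kernel of $T$ is a nonzero multiple of $N^{-d-i\tau}$. Lemma 2.2 with $g(r)=r^{-d-i\tau}$ now shows that $N$ is Euclidean. □

**Proof of Lemma 3.4.** We first show that $Z$ is not concentrated on a hyperplane $y^\perp$. If it were, then $\Phi_z(\xi+ty)=\Phi_z(\xi)$. By (15), for almost every $(\xi,t)$ the ratio $R$ of the pair $\xi,\ \xi+ty$ would be constant, and hence equal to $R(0)=1$. Then (11) would make the positive definite form $\mathbb E(U\cdot\xi)^2$ invariant under translation by $y$, which is absurd. Thus, for real $z\in\Sigma$, the symbol $\Phi_z$ is bounded above and below by positive constants on $\mathbb S$.

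Let $\nu$ be the Lévy measure of $N^p$. Take $w=p$ in (13), with $\hat\psi$ supported away from the origin. This gives
$$\Phi_z\,d\nu=-(2\pi)^{-d}c_p(z)\,n_{p-z}(\xi)\,d\xi.$$
So $\nu$ has a homogeneous density. By (9), for each real $z\in\Sigma$ its restriction $m_0(\theta)$ to $\mathbb S$ is comparable to $u_\theta(d+p-z)$.

Choose $s_1<s_2$ of the form $d+p-z$ with real $z\in\Sigma$, and choose $0<s_0<\min(1,s_1)$. By Hölder's inequality in (8), for some $t\in(0,1)$,
$$u_\theta(s_1)\le u_\theta(s_0)^t\,u_\theta(s_2)^{1-t}\le C\,u_\theta(s_0)^t\,u_\theta(s_1)^{1-t}.$$
Hence $u_\theta(s_1)\le C'u_\theta(s_0)$. By (9) and (10), $u_\theta(s_0)$ is a constant multiple of $\int_B|x\cdot\theta|^{-s_0}dx$, which is bounded in $\theta$.

It follows that $m_0$ is bounded, and so is $n_{p-z}$ on $\mathbb S$ for each real $z\in\Sigma$. Integrating the Lévy–Khinchin formula along rays gives the representation of $N^p$, with $m$ a multiple of $m_0$. Since $p'$ can be arbitrarily close to $p$, the second assertion follows too. □

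## References

Berg C, Forst G (1975) Potential theory on locally compact abelian groups. Springer, Berlin

Bretagnolle J, Dacunha-Castelle D, Krivine JL (1966) Lois stables et espaces $L^p$. Ann Inst H Poincaré Sect B 2:231–259

Carleman T (1944) L'intégrale de Fourier et questions qui s'y rattachent. Almqvist & Wiksell, Uppsala

Chen L, Hotz T, Zhang H (2021) Admissible kernels for RKHS embedding of probability distributions. Stat Pap 62:1499–1518

Duren PL (1970) Theory of $H^p$ spaces. Academic Press, New York

Eaton ML (1981) On the projections of isotropic distributions. Ann Stat 9:391–400

Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. J Mach Learn Res 13:723–773

Hörmander L (1983) The analysis of linear partial differential operators I. Springer, Berlin

Koldobsky A (1991) The Schoenberg problem on positive-definite functions. Algebra i Analiz 3:78–85

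Koldobsky A (2005) Fourier analysis in convex geometry. American Mathematical Society, Providence

Koldobsky A (2009) Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433

Meyer M, Reisner S, Schmuckenschläger M (1993) The volume of the intersection of a convex body with its translates. Mathematika 40:278–289

Misiewicz J (1989) Positive definite functions on $\ell_\infty$. Stat Probab Lett 8:255–260

Reiter H, Stegeman JD (2000) Classical harmonic analysis and locally compact groups, 2nd edn. Oxford University Press, Oxford

Schoenberg IJ (1938) Metric spaces and positive definite functions. Trans Am Math Soc 44:522–536

Sejdinovic D, Sriperumbudur B, Gretton A, Fukumizu K (2013) Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann Stat 41:2263–2291

Sriperumbudur BK, Gretton A, Fukumizu K, Schölkopf B, Lanckriet GRG (2010) Hilbert space embeddings and metrics on probability measures. J Mach Learn Res 11:1517–1561

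Székely GJ, Rizzo ML (2013) Energy statistics: a class of statistics based on distances. J Stat Plan Inference 143:1249–1272

Widder DV (1941) The Laplace transform. Princeton University Press, Princeton
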